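\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dt}{\Delta}
\newcommand{\eps}{\epsilon}
\newcommand{\qm}{\operatorname{QM}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cone}{\operatorname{Cone}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\xdt}[1]{x_{\Delta_{#1}}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sparse convex optimization without Slater's condition]
{Sparse Convex Optimization with Matrix Constraints without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

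\begin{abstract}
We ask whether raising the order of the sparse matrix SOS relaxation closes the duality gap of an SOS-convex problem that violates Slater's condition.
First, when the shared variables and those of the objective are controlled by the variables common to all blocks, we determine the limit of the hierarchy and show that it is reached at a finite order. Consequently, one extra variable makes the hierarchy tight for every sparsity pattern. For a semidefinite program of singularity degree $s$, order $2^s$ then suffices, while order $2^{s-1}$ may not.
Second, the limiting gaps of sparse semidefinite programs with rational data are exactly the nonnegative upper semicomputable real numbers.
Third, tightness is undecidable for semidefinite programs with a fixed pattern satisfying the running intersection property, even when all constraints are scalar except for one $2$-by-$2$ matrix inequality.
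\end{abstract}

\maketitle

\section{Introduction}

Fix subsets $\Dt_1,\ldots,\Dt_m$, called \emph{blocks}, that cover $[n]\coloneqq\{1,\ldots,n\}$. Write $\xdt{i}$ for the part of $x=(x_1,\ldots,x_n)$ indexed by $\Dt_i$. Given polynomials $f_i$ and symmetric matrix polynomials $G_i$, our subject is the problem
\begin{equation}\label{P}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\re^n} & f(x)\coloneqq f_1(\xdt{1})+\cdots+f_m(\xdt{m})\\
\text{s.t.} & G_i(\xdt{i})\succeq 0,\quad i=1,\ldots,m.
\end{array}\right.
\end{equation}
Put $K_{\Dt_i}\coloneqq\{\xdt{i}:G_i(\xdt{i})\succeq0\}$. We always assume that the feasible set $K$ is nonempty and that the optimal value $f_{\min}$ is finite. We call \eqref{P} \emph{SOS-convex} if all $f_i$ and $-G_i$ are SOS-convex, and a \emph{sparse semidefinite program} (SDP) if they are all affine.

The sparse SOS relaxation of order $k$ has the value
\begin{equation}\label{sos}
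f_k^{spa}\coloneqq\sup\{\gamma: f-\gamma\in\qm[G]_{spa,2k}\};
\end{equation}
the notation is explained in Section~\ref{sc:pre}. These values increase to a limit $f_\infty^{spa}\le f_{\min}$. The hierarchy is \emph{tight} if $f_k^{spa}=f_{\min}$ for some $k$. Even for an SDP, tightness can depend on the choice of blocks.

\begin{example}\label{ex:first}
Let $\Dt_1=\{1,2,3\}$, $f=x_3$, and
\[
G_1=\diag\Big(\bbm x_1&x_3\\x_3&x_2\ebm,\ 1+x_3,\ 1-x_3\Big),\qquad G_2=-x_1.
\]
Feasibility forces $x_1=x_3=0$, so $f_{\min}=0$. Suppose $\Dt_2=\{1\}$. Evaluating a certificate for $f-\gamma$ at $(1/t,t,-1)$ and letting $t\to\infty$ gives $\gamma\le-1$. Hence $f_k^{spa}=-1$ for all $k$. Now suppose $\Dt_2=\{1,2\}$. With $P=(x_2+1)/2$, we have
\begin{equation}\label{basic}
\bbm P\\-x_3\ebm^T\bbm x_1&x_3\\x_3&x_2\ebm\bbm P\\-x_3\ebm=P^2x_1-x_3^2 .
\end{equation}
Adding $P^2G_2$ gives $-x_3^2\in\qm[G]_{spa,4}$. Since $4\eps(x_3+\eps)=(x_3+2\eps)^2-x_3^2$, we get $f_2^{spa}=0$.
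\end{example}

If the blocks satisfy the running intersection property (RIP) and the local quadratic modules are archimedean, then $f_\infty^{spa}=f_{\min}$ \cite{KM,Las06}. Without compactness this can fail for nonconvex problems \cite{ND}. Nie, Qu, Tang and Zhang characterized tightness for scalar constraints in \cite{NQTZ2} and for matrix constraints in \cite{NQTZ}. For an SOS-convex problem with a minimizer, they proved that the sparse \emph{moment} relaxation is tight at every order, with neither the RIP nor compactness. They obtained the same conclusion for \eqref{sos} under Slater's condition \cite[Theorem~5.2]{NQTZ}. Since it is \eqref{sos} that supplies certificates of lower bounds, we ask:
\begin{quote}
\emph{Without Slater's condition, does raising the order close the duality gap of an SOS-convex problem? If not, what gap remains?}
\end{quote}

The question arises from the combination of matrix constraints with sparsity. If all $G_i$ are diagonal, the Lagrangian dual has no gap \cite{Roc}, and the lowest order is tight for every pattern. Matrix constraints do produce gaps \cite{Pat}. These can be removed by facial reduction \cite{BW} or by Ramana's dual \cite{Ram}. The closest earlier work is that of Klep and Schweighofer \cite{KS}. They built an exact SDP dual from sums of squares, and showed that $-1$ lies in the dense quadratic module of any infeasible linear matrix inequality. Tightness of the dense hierarchy for SDPs is essentially contained in their results. Their certificates, however, multiply constraints by polynomials in all the variables, which \eqref{sos} does not allow. On the complexity side, Vargas \cite{Var} proved that deciding tightness of the dense hierarchy is NP-hard, using nonconvex quadratic programs.

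\subsection*{Contribution}

We answer the question in three parts.

\begin{itemize}
\item Let $v$ consist of the variables common to all blocks. Suppose that on each $K_{\Dt_i}$, the shared variables and the variables of $f_i$ are $O(1+\|v\|)$. We give a formula for $f_\infty^{spa}$ and prove that it is reached at a finite order (Theorem~\ref{tm:limit}). Hence every SOS-convex problem, with any pattern, becomes tight after one variable is added to the blocks. For an SDP of singularity degree $s$, order $2^s$ then suffices. This is optimal within a factor of two.

\item In general, the gap $f_{\min}-f_\infty^{spa}$ is restricted only by the fact that it can be approximated from above by an algorithm. Every nonnegative number with this property is the gap of a sparse SDP with rational data (Theorem~\ref{tm:gaps}). For instance, the gap can equal $\pi$, or be uncomputable.

\item The RIP does not lead to an effective criterion. We construct SDPs with a fixed RIP pattern and one integer parameter, such that
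\[
\boxed{\ \text{either } f_k^{spa}=f_{\min}\text{ for all large }k,\quad\text{or } f_k^{spa}=f_{\min}-1\text{ for all }k,\ }
\]
and no algorithm decides which case occurs (Theorem~\ref{tm:undec}). For all of them, the sparse moment relaxation is tight at order one and the dense SOS relaxation is tight at order two.
\end{itemize}

Section~\ref{sc:pre} collects the tools. The three parts are proved in Sections~\ref{sc:close}, \ref{sc:gaps} and \ref{sc:undec}, which can be read independently.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
The set $\N$ contains $0$, and $e_1$ is the first unit vector of the appropriate length. For symmetric matrices, $\langle X,Y\rangle$ is the trace of $XY$. The size of $G_i$ is $\ell_i$. A \emph{pencil} is a symmetric matrix with affine entries. A matrix of size zero counts as positive definite. The \emph{core} of the pattern is
\[
\Dt_0\coloneqq\Dt_1\cap\cdots\cap\Dt_m,\qquad v\coloneqq\xdt{0};
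\]
it may be empty. The RIP means that for each $i\ge2$, the set $\Dt_i\cap(\Dt_1\cup\cdots\cup\Dt_{i-1})$ lies in some $\Dt_j$ with $j<i$.

\subsection{Sparse quadratic modules}
Let $\Sigma[x]_{2k}$ be the cone of sums of squares (SOS) of degree at most $2k$. The cone $\qm_{\Dt_i}[G_i]_{2k}$ consists of the polynomials $\sigma+\sum_jP_j^TG_iP_j$ with $\sigma\in\Sigma[\xdt{i}]_{2k}$, $P_j\in\re[\xdt{i}]^{\ell_i}$ and $2\deg P_j+\deg G_i\le2k$. Omitting the subscript $2k$ removes the degree bound. We write
\[
\Q_k\coloneqq\qm[G]_{spa,2k}=\sum_{i=1}^m\qm_{\Dt_i}[G_i]_{2k},\qquad \Q\coloneqq\bigcup_k\Q_k,
\]
\[
\Q_k^+\coloneqq\{p: p+\eps\in\Q_k\ \text{ for all }\eps>0\}.
\]
All three sets are convex cones.

Several constraints in one block are combined into a block diagonal matrix. An affine equation $h=0$ stands for the two entries $\pm h$. Every polynomial is a difference of two squares, as $4p=(p+1)^2-(p-1)^2$. Thus an equation $h=0$ in block $i$ gives $h\,\re[\xdt{i}]\subseteq\qm_{\Dt_i}[G_i]$.

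If $G_i$ is a diagonal pencil defining a nonempty polytope, its quadratic module is archimedean. By Putinar's theorem \cite{Put}, it then contains every polynomial that is positive on this polytope.

\subsection{SOS-convexity}
A polynomial is SOS-convex if its Hessian equals $R^TR$ for a matrix polynomial $R$. As in \cite{NQTZ}, $-G_i$ is SOS-convex if $-\xi^TG_i\xi$ is SOS-convex for each $\xi\in\re^{\ell_i}$. We use two known facts.
\begin{enumerate}[(F1)]
\item Let $\mathcal L$ be a linear functional on polynomials of degree at most $2k$, with $\mathcal L(1)=1$ and $\mathcal L\ge0$ on $\Sigma[x]_{2k}$. Then $p(\mathcal L(x_1),\ldots,\mathcal L(x_n))\le\mathcal L(p)$ for every SOS-convex $p$ of degree at most $2k$ \cite{Las09}.
\item A convex polynomial that is bounded below on $\re^n$ attains its infimum \cite{BK}. If $p$ is SOS-convex and $u\in\re^n$, then $p(x)-p(u)-\nabla p(u)^T(x-u)$ is SOS \cite{HN}.
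\end{enumerate}

\subsection{Facial reduction}\label{ssc:fr}
We recall the procedure of \cite{BW} in a form suited to several blocks. Let the $G_i$ be pencils, and put
\[
\cone[G]\coloneqq\Big\{c+\sum_i\langle Y_i,G_i\rangle: c\ge0,\ Y_i\succeq0\Big\}.
\]
Given subspaces $N_i\subseteq\re^{\ell_i}$, let $H$ be the span of the affine functions $a^TG_ib$ with $i\in[m]$, $a\in N_i$, $b\in\re^{\ell_i}$. Let $E$ be the common zero set of $H$. We start with all $N_i=\{0\}$ and maintain $K\subseteq E$.

The procedure stops if there is $x\in E$ at which every $G_i(x)$ is positive definite on $N_i^\perp$. Otherwise, separation gives $Y_i\succeq0$ with range in $N_i^\perp$, not all zero, such that $\sum_i\langle Y_i,G_i\rangle\le0$ on $E$. This affine function is constant on $E$ and nonnegative on $K$, so it vanishes on $E$. That is,
\begin{equation}\label{fr}
\sum_i\langle Y_i,G_i\rangle\in H.
\end{equation}
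One step adds the range of $Y_i$ to $N_i$, for each $i$. The inclusion $K\subseteq E$ persists, because $G_i(x)Y_i=0$ for $x\in K$.

The least number of steps after which the procedure can stop is the \emph{singularity degree} \cite{Stu}. It is at most $\ell_1+\cdots+\ell_m$. At the end, the restrictions of the $G_i$ to $N_i^\perp$ define $K$ inside $E$ and are strictly feasible there. Ordinary SDP duality therefore shows that, for the final $H$,
\begin{equation}\label{frend}
\text{every affine function that is nonnegative on $K$ lies in }\cone[G]+H.
\end{equation}

\section{Closing the gap with common variables}\label{sc:close}

A sparse certificate remains sparse when it is multiplied by an SOS polynomial in $v$. We first show that such multipliers can carry out facial reduction, provided $v$ controls the size of the matrices. The identity used in each step is a variant of one in the proof of \cite[Proposition~3.3.1]{KS}.

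\begin{lemma}\label{lm:key}
Let the $G_i$ be pencils, with $K\neq\emptyset$ and singularity degree $s$. Suppose there are $W_i\succ0$ with $\langle W_i,G_i\rangle\in\re[v]$ for all $i$. If $\lambda$ is affine and nonnegative on $K$, and $\sigma\in\Sigma[v]_{2d}$, then
\[
\sigma\lambda\in\Q_k^+\quad\text{for } k=2^s(d+1).
\]
\end{lemma}

\begin{proof}
Since $v$ belongs to every block, $\sigma\cone[G]\subseteq\Q_{d+1}$. Let $H_t$ be the space $H$ after $t$ steps of a shortest facial reduction. By \eqref{frend}, it is enough to prove
\begin{equation}\label{ind}
\sigma H_t\subseteq\Q^+_{2^t(d+1)}\quad\text{for all $d$ and all }\sigma\in\Sigma[v]_{2d}.
\end{equation}
This is trivial for $H_0=\{0\}$. Assume it for $t$, and let the $Y_i$ be the matrices of the next step. The space $H_{t+1}$ is spanned by $H_t$ and the functions $h=a^TG_ib$ with $aa^T\preceq Y_i$ and $b$ arbitrary. As $b$ can be negated, it suffices to treat one such $h$.

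Put $\alpha=a^TG_ia$. By \eqref{fr}, $-\alpha\in\cone[G]+H_t$. Choose $c>0$ with $cW_i\succeq bb^T$, and set
\[
P\coloneqq\tfrac12\big(1+c\langle W_i,G_i\rangle\big),
\]
an affine function of $v$. Expanding gives
\begin{equation}\label{step}
P^2\alpha-h^2=(Pa-hb)^TG_i(Pa-hb)+h^2\langle cW_i-bb^T,G_i\rangle .
\end{equation}
For every $\eps>0$,
\[
\sigma h+\frac\eps2=\frac1{2\eps}\Big[(\sigma h+\eps)^2+\sigma^2(P^2\alpha-h^2)+(\sigma P)^2(-\alpha)\Big].
\]
By \eqref{step}, the first two terms in the bracket lie in $\qm_{\Dt_i}[G_i]_{4d+4}$. Since $(\sigma P)^2\in\Sigma[v]_{2(2d+1)}$, the induction hypothesis puts the third term in $\Q^+_{2^t(2d+2)}$. This proves \eqref{ind} for $t+1$.
\end{proof}

For $m=1$ the core contains all variables, so the hypothesis on $W_i$ is automatic. For $m\ge2$, a variable private to one block need not be controlled by $v$. The next lemma removes this difficulty, at the price of closing a projection. Closures of projected spectrahedra are known to be projected spectrahedra \cite{GN}; we need a description that also respects quadratic modules.

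\begin{lemma}\label{lm:closure}
Let $A(y,z)$ be a pencil with $S\coloneqq\{A\succeq0\}\ne\emptyset$. Let $C$ be the closure of the projection of $S$ to the $y$-space. There is a pencil $\hat A(y,z)$ such that:
\begin{enumerate}[(a)]
\item $\hat A\succeq0$ on $S$, and $\hat A(y,z)\succeq0$ implies $y\in C$;
\item the span of the coefficient matrices of $z$ in $\hat A$ contains no nonzero positive semidefinite matrix;
\item for each $k$ there is $k'$ such that $p+\eps\in\qm[A]_{2k'}$ for all $p\in\qm[\hat A]_{2k}$ and all $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the affine hull of $S$, and let $E_0$ be its projection to the $y$-space. Let the columns of $U$ be a basis of the range of $A$ at a relative interior point of $S$. The kernel of $A$ at this point lies in the kernel of $A$ at every point of $S$, hence at every point of $E$. So $U^TAU\succeq0$ defines $S$ inside $E$, and it is strictly feasible there.

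Choose an affine map $\pi$ of the $(y,z)$-space that preserves $y$, fixes $E$ pointwise, and sends $\{y\in E_0\}$ into $E$. Put $A'=U^T(A\circ\pi)U$. The set
\[
O\coloneqq\{y\in E_0: A'(y,z)\succ0\text{ for some }z\}
\]
is nonempty and contained in the projection of $S$.

Suppose a matrix $0\ne B\succeq0$ is in the span of the coefficient matrices of $z$ in $A'$. Let the columns of $V$ be a basis of $\ker B$, and replace $A'$ by $V^TA'V$. This does not change $O$: if $V^TA'(y,z)V\succ0$, then $A'(y,z)+tB\succ0$ for large $t$, and adding $tB$ amounts to changing $z$. The size of $A'$ drops, so after finitely many replacements no such $B$ exists.

Let $e(y)=0$ be a system of affine equations for $E_0$, and put $\hat A=\diag(A',e,-e)$. Then (b) holds, and $\hat A\succeq0$ on $S$. If $\hat A(y,z)\succeq0$, join $(y,z)$ to a point above $E_0$ where $A'\succ0$. The open segment projects into $O$, so $y\in C$. This proves (a).

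For a constant matrix $R$, the entries of $\hat A-\diag(R^TAR,0)$ vanish on $S$. Hence each $p\in\qm[\hat A]_{2k}$ has the form $p'+\sum_jh_jp_j$, where $p'\in\qm[A]_{2k+2}$, $\deg p_j\le2k$, and the $h_j$ are affine and vanish on $S$. Write each $p_j$ as a difference of two squares. Lemma~\ref{lm:key} with $m=1$ and $\lambda=\pm h_j$ gives (c).
\end{proof}

For each $i$, choose a set $\Gamma_i\subseteq\Dt_i$ that contains $\Dt_0$, all indices shared with other blocks, and the indices of all variables occurring in $f_i$. Let $C_i$ be the closure of the projection of $K_{\Dt_i}$ to the coordinates in $\Gamma_i$. Define
\[
\bar K\coloneqq\{x\in\re^n: x_{\Gamma_i}\in C_i,\ i\in[m]\},\qquad \bar f\coloneqq\inf_{x\in\bar K}f(x).
\]

\begin{theorem}\label{tm:limit}
With this notation, the following hold.
\begin{enumerate}[(i)]
\item For all $k$, we have $f_k^{spa}\le\bar f\le f_{\min}$.
\item Suppose \eqref{P} is SOS-convex and, for some $c>0$,
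\begin{equation}\label{growth}
\boxed{\ \|x_{\Gamma_i}\|\le c\,(1+\|v\|)\ \text{ on }K_{\Dt_i},\quad i=1,\ldots,m.\ }
\end{equation}
Then $f_k^{spa}=\bar f$ for all large $k$. In particular, the hierarchy is tight if and only if $\bar f=f_{\min}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $f-\gamma=\sum_is_i$ with $s_i\in\qm_{\Dt_i}[G_i]$. A variable indexed by $\Dt_i\setminus\Gamma_i$ occurs neither in $f$ nor in any other $s_j$, so it does not occur in $s_i$. Thus $s_i\ge0$ on $C_i$ by continuity, and $\gamma\le\bar f$. The second inequality follows from $K\subseteq\bar K$.

(ii) By (i), we may assume that $\bar f$ is finite. Separate the open epigraph of $f-\bar f$ from the convex set $\bar K\times\{0\}$. This gives an affine $\lambda$ with $f-\bar f\ge\lambda$ on $\re^n$ and $\lambda\ge0$ on $\bar K$. By (F2), $f-\bar f-\lambda$ attains its minimum $c_0\ge0$ at some $u$, and
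\[
f-\bar f-\lambda=c_0+\sum_i\big[f_i(x)-f_i(u)-\nabla f_i(u)^T(x-u)\big]\in\Q .
\]
It remains to show that $\lambda\in\Q_k^+$ for some $k$.

Choose $k_0\ge1$ with $2k_0\ge\deg G_i$ for all $i$. In block $i$, introduce a new private variable for each monomial in $\xdt{i}$ of degree between $2$ and $2k_0$. Let $[\xdt{i}]_{k_0}$ be the vector of monomials of degree at most $k_0$. Replacing monomials by the new variables turns
\begin{equation}\label{lift}
\diag\big(G_i,\ [\xdt{i}]_{k_0}[\xdt{i}]_{k_0}^T\big)
\end{equation}
into a pencil $A_i$. As in \cite[Theorem~5.2]{NQTZ}, applying (F1) to each $-\xi^TG_i\xi$ shows that $\{A_i\succeq0\}$ projects exactly onto $K_{\Dt_i}$.

Apply Lemma~\ref{lm:closure} to $A_i$, with $y=x_{\Gamma_i}$ and with $z$ consisting of all its other variables. By (a), the resulting system $\hat A_1\succeq0,\ldots,\hat A_m\succeq0$ is feasible, and $\lambda\ge0$ on its solutions.

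We check the hypothesis of Lemma~\ref{lm:key} for this system. Let $B\succeq0$ be a linear combination of the coefficient matrices of the variables other than $v$ in $\hat A_i$. The coefficients of this combination form a recession direction of $\{\hat A_i\succeq0\}$ along which $v$ is constant. The bound \eqref{growth} extends to $C_i$, so by (a) this direction has zero $\Gamma_i$-component. Then $B=0$ by (b). A subspace containing no nonzero positive semidefinite matrix is orthogonal to some $W_i\succ0$. Hence $\langle W_i,\hat A_i\rangle\in\re[v]$.

Lemma~\ref{lm:key} with $\sigma=1$, followed by (c), gives an order $k'$ such that
\[
\lambda+\eps\in\sum_i\qm[A_i]_{2k'}\quad\text{for all }\eps>0,
\]
where each module uses only the variables of its own block. Substitute the monomials back for the new variables. Then $A_i$ becomes \eqref{lift}, and degrees grow by a bounded factor. So $\lambda\in\Q_k^+$ for some $k$.
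\end{proof}

Condition \eqref{growth} holds for $m=1$, where $\bar f=f_{\min}$. So the dense hierarchy is tight for every SOS-convex problem. It also holds, with $\Gamma_i=\Dt_0$, whenever any two blocks meet exactly in the core and each $f_i$ depends only on $v$. For an arbitrary pattern, it can be enforced without changing the optimal value.

\begin{corollary}\label{cr:extra}
Let \eqref{P} be SOS-convex. Add one new variable $x_{n+1}$ to all blocks, and add the constraints
\[
x_{n+1}\pm x_j\ge0\qquad(j\in\Dt_i)
\]
to the $i$th block. The sparse SOS hierarchy of the new problem is tight. If \eqref{P} is a sparse SDP of singularity degree $s$, this happens at order $2^s$.
\end{corollary}

\begin{proof}
Take each $\Gamma_i$ to be the whole enlarged block. Then \eqref{growth} holds and $\bar f=f_{\min}$, so Theorem~\ref{tm:limit} applies.

For an SDP, a facial reduction of the old constraints is also one of the new constraints, because $x_{n+1}$ can be taken large. So the singularity degree is still at most $s$. Positive weights on $x_{n+1}+x_j$ and $x_{n+1}-x_j$ can be chosen to cancel the coefficient of $x_j$ in the trace of $G_i$. This gives the matrices $W_i$. Now use Lemma~\ref{lm:key} with $\sigma=1$ and $\lambda=f-f_{\min}$.
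\end{proof}

The exponential order is unavoidable, even for $m=1$. The next example is a variant of Khachiyan's repeated squaring construction.

\begin{example}\label{ex:order}
In the variables $x_1,\ldots,x_s,t$, minimize $x_s$ subject to
\[
1+x_s\ge0,\qquad\bbm0&x_1\\x_1&t\ebm\succeq0,\qquad\bbm x_{j-1}&x_j\\x_j&t\ebm\succeq0\quad(2\le j\le s).
\]
Here $f_{\min}=0$. Facial reduction ends after $s$ steps, the $j$th of which uses the upper left entry of the $j$th matrix. For large $t$, put $x_s=-1$ and $x_{j-1}=x_j^2/t$. Only the first matrix inequality fails, and it is repaired by adding $x_1^2/t=t^{1-2^s}$ to the upper left entry. The vector multipliers at order $k$ have degree at most $k-1$. Evaluating a certificate for $f-\gamma$ therefore gives
\[
-1-\gamma\ge-O\big(t^{2k-2}\,t^{1-2^s}\big).
\]
So $f_k^{spa}=-1$ for $1\le k\le2^{s-1}$. By Lemma~\ref{lm:key}, the singularity degree is exactly $s$. The extra variable of Corollary~\ref{cr:extra} does not help, since it can be set equal to $t$.
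\end{example}

The variables of the objective cannot be left out of \eqref{growth}, even for two blocks.

\begin{example}\label{ex:objective}
Let $\Dt_1=\{1,2,3,4\}$, $\Dt_2=\{1,2\}$, $f=f_1=x_3+x_4$, and
\[
G_1=\diag\Big(\bbm x_1&x_3\\x_3&x_2+x_4\ebm,\ x_4\Big),\qquad G_2=-x_1.
\]
All shared variables are in the core, and $\bar f=f_{\min}=0$. Suppose $f-\gamma=s_1+s_2$, with $s_2\in\qm_{\Dt_2}[G_2]$ and
\[
s_1=\sigma_0+\sigma_1x_4+\sum_j\big(P_j^2x_1+2P_jR_jx_3+R_j^2(x_2+x_4)\big)
\]
for SOS polynomials $\sigma_0,\sigma_1$. Note that $s_1-x_4$ is free of $x_4$. For fixed $x_1>0,x_2,x_3$ and large $x_4$, we have $s_1\ge\frac12x_4\sum_jR_j^2$. Hence the $R_j$ are free of $x_4$ and bounded on the half-space $x_1>0$, so they are constants. Setting $x_1=x_3=x_4=0$ gives $-\gamma\ge x_2\sum_jR_j^2$ for all $x_2$, so every $R_j=0$. Setting $x_1=x_2=x_4=0$ now gives $x_3\ge\gamma$ for all $x_3$, which is absurd. Thus $f_k^{spa}=-\infty$ for every $k$.
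\end{example}

\section{The possible values of the gap}\label{sc:gaps}

When \eqref{growth} fails, a sparse certificate may be able to show that a product of two variables vanishes, without showing that either factor does. The hierarchy of an SDP then behaves like that of a nonconvex problem. We make this precise first.

Start from a problem \eqref{P} in which each $f_i$ is linear, and each $G_i$ is a diagonal pencil defining a polytope that contains the origin. Mark variables $\rho_1,\ldots,\rho_J$ of the first block, and put
\[
Z_1\coloneqq\{\xdt{1}\in K_{\Dt_1}:\rho_i\rho_j=0\text{ for }i\ne j\},\qquad Z_i\coloneqq K_{\Dt_i}\quad(i\ge2).
\]
Probability measures $\mu_i$ on the sets $Z_i$ are \emph{consistent} if, for all $i,j$, the measures $\mu_i$ and $\mu_j$ have the same marginal on $\Dt_i\cap\Dt_j$. Let
\[
\vartheta\coloneqq\min\Big\{\sum_{i=1}^m\int f_i\,d\mu_i:\ \mu_1,\ldots,\mu_m\text{ are consistent}\Big\}.
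\]
We form a sparse SDP by making two changes for each $j\in[J]$.
\begin{itemize}
\item Add variables $h_j,g_j$ and the constraint $\left[\begin{smallmatrix}h_j&\rho_j\\\rho_j&g_j\end{smallmatrix}\right]\succeq0$ to the first block.
\item Create a block $m+j$ with variables $h_j$ and $g_i$ ($i\ne j$), and with the constraint $h_j=0$.
\end{itemize}
At every feasible point of this SDP, all $\rho_j$ vanish. The hierarchy, however, behaves as if one of them could be nonzero.

\begin{theorem}\label{tm:compl}
For this SDP, $f_\infty^{spa}=\vartheta$.
\end{theorem}

\begin{proof}
($\le$): Let $f-\gamma=\sum_{i=1}^{m+J}s_i$ be a sparse certificate. The polynomial
\[
\tilde s_1\coloneqq s_1+s_{m+1}+\cdots+s_{m+J}=f-\gamma-s_2-\cdots-s_m
\]
involves only the original variables of the first block. Take a point of $Z_1$, and an index $j$ such that $\rho_i=0$ for all $i\neq j$. Set $g_j=t>0$, $h_j=\rho_j^2/t$, and $g_i=h_i=0$ for $i\ne j$. The constraints of block $1$ and of the blocks $m+i$, $i\ne j$, are satisfied. Block $m+j$ does not contain $g_j$. So, at the chosen point,
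\[
\tilde s_1\ge s_{m+j}(\rho_j^2/t,0,\ldots,0)\longrightarrow s_{m+j}(0)\ge0\qquad(t\to\infty).
\]
Thus $\tilde s_1\ge0$ on $Z_1$. For consistent measures, a monomial has the same integral in all blocks that contain it. Integrating $f-\gamma=\tilde s_1+s_2+\cdots+s_m$ blockwise gives $\gamma\le\vartheta$.

($\ge$): We first show that
\begin{equation}\label{prod}
-\rho_i^4\rho_j^4\in\Q\qquad(i\ne j).
\end{equation}
Let $M$ be the quadratic module of the enlarged first block, and put $P_j=(g_j+1)/2$. By \eqref{basic}, $d_j\coloneqq h_jP_j^2-\rho_j^2\in M$. For the square $a_j\coloneqq(h_jP_j^2)^2$, we get $a_j-\rho_j^4=d_j^2+2\rho_j^2d_j\in M$. Therefore
\[
a_ia_j-\rho_i^4\rho_j^4=a_i(a_j-\rho_j^4)+\rho_j^4(a_i-\rho_i^4)\in M.
\]
Regroup the factors as $a_ia_j=\alpha^2\beta^2$, with $\alpha=h_iP_j^2$ and $\beta=h_jP_i^2$. Then
\[
-2a_ia_j=(\alpha^2-\beta^2)^2-\alpha^4-\beta^4.
\]
The square lies in $M$. The term $-\alpha^4$ is a multiple of $h_i$ in the variables of block $m+i$, and likewise for $-\beta^4$ and block $m+j$. This proves \eqref{prod}.

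Let $\mathcal P$ be the space of tuples $(p_1,\ldots,p_m)$ of polynomials on the original blocks with $\sum_ip_i=0$. The sum $\sum_i\int p_i\,d\mu_i$ vanishes on $\mathcal P$ if the measures are consistent. Otherwise it is unbounded above on $\mathcal P$, since polynomials distinguish compactly supported measures. The tuples of probability measures on the $Z_i$ form a weak-$*$ compact convex set. The minimax theorem \cite{Sio} gives
\[
\vartheta=\sup_{p\in\mathcal P}\ \sum_{i=1}^m\min_{Z_i}\,(f_i+p_i).
\]
So for $\gamma<\vartheta$, after shifting constants, $f-\gamma=s_1+\cdots+s_m$ with $s_i\in\re[\xdt{i}]$ positive on $Z_i$. By compactness, $s_1+c\sum_{i\ne j}\rho_i^4\rho_j^4$ is positive on the original polytope $K_{\Dt_1}$ for large $c$. Putinar's theorem and \eqref{prod} give $f-\gamma\in\Q$.
\end{proof}

A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rational numbers.

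\begin{theorem}\label{tm:gaps}
For a real number $\delta\ge0$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some sparse SDP with rational data has a minimizer and satisfies
\[
f_{\min}-f_\infty^{spa}=\delta.
\]
\item The number $\delta$ is upper semicomputable.
\end{enumerate}
The SDP in (i) can be chosen so that all its matrix inequalities have size at most two.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): For given $k$ and rational $r$, the inequality $r>f_{\min}-f_k^{spa}$ is a first order statement over the reals. It is decidable by Tarski's theorem. So the rational numbers greater than $\delta$ can be enumerated.

(ii)$\Rightarrow$(i): Since the objective can be scaled by an integer, we may assume $\delta<1$. Then $1-\delta$ is the limit of a computable, strictly increasing sequence of dyadic rationals starting at $0$. Splitting the increments into powers of two, we get
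\[
1-\delta=\sum_{t\ge1}2^{-n_t}
\]
for a computable sequence of positive integers $n_t$.

\emph{Step 1: a piecewise affine map.}
Consider counter machines with labels $1,\ldots,L$ and three kinds of instructions. The first increments a counter. The second branches on whether a counter is zero, and decrements it if it is not. The third, called \emph{pay}, leaves the counters unchanged. Each instruction specifies the next label. Counter machines compute all computable functions \cite{Min}. So there is a machine, with $\nu$ counters, which runs forever from label $1$ with zero counters, and whose first counter holds $n_t$ when it pays for the $t$th time.

We simulate it by a piecewise affine map, a standard device (see, e.g., \cite{KCG}). Let
\[
X\coloneqq[1,L]\times[0,1]^{\nu+2},\qquad\xi=(l,c_1,\ldots,c_\nu,r,r_0)\in X.
\]
A counter value $a$ is stored as $2^{-a}$. For integer $l$, the partial map $T:X\to X$ updates the label and acts as follows, leaving the other coordinates fixed.
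\begin{itemize}
\item An increment replaces $c_i$ by $c_i/2$.
\item A test takes the zero branch if $c_i=1$. If $c_i\le1/2$, it takes the other branch and replaces $c_i$ by $2c_i$.
\item A payment requires $r\ge c_1$, and replaces $r$ by $r-c_1$.
\end{itemize}
Elsewhere $T$ is undefined. Its domain is a finite union of disjoint rational polytopes, on each of which $T$ is affine. Define the restart map $R(\xi)\coloneqq(1,1,\ldots,1,r_0,r_0)$. By construction,
\begin{equation}\label{orbit}
\text{the $T$-orbit of $R(\xi)$ is defined forever}\iff r_0\ge1-\delta.
\end{equation}

\emph{Step 2: the SDP.}
Write the set
\[
\big\{\big((1,\xi),\,1,\,(1,T\xi)\big):\xi\in\operatorname{dom}T\big\}\ \cup\ \big\{\big((1,\xi),\,-1,\,(1,R\xi)\big):\xi\in X\big\}
\]
as a union of nonempty rational polytopes $\Pi_1,\ldots,\Pi_J$. The first block has variables $y,b,y',\rho_j,\zeta_j$ and the linear constraints
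\[
\rho_j\ge0,\qquad\sum_j\rho_j\le1,\qquad\zeta_j\in\rho_j\Pi_j,\qquad(y,b,y')=\sum_j\zeta_j.
\]
On $Z_1$ we have $y=\rho\,(1,\xi)$ with $0\le\rho\le1$ and $\xi\in X$. Moreover, either $b=\rho$ and $y'=\rho\,(1,T\xi)$, or $b=-\rho$ and $y'=\rho\,(1,R\xi)$. The objective $f=f_1$ is the last coordinate of $y$ minus the first, which is $\rho\,(r_0-1)$ on $Z_1$.

There are five more blocks. All their variables are restricted to $[-L,L]$, and their equations are:
\[
\begin{array}{c|ccccc}
\text{variables}&(y,b,b')&(y,b',b'')&(y,b'',b)&(y,y'')&(y',y'')\\\hline
\text{equation}&b'=-b&b''=-b'&b=-b''&y''=y&y''=y'
\end{array}
\]
Following the marginals around the two cycles shows that a probability measure on $Z_1$ extends to a consistent tuple if and only if
\begin{equation}\label{laws}
(y,b)\text{ has the same law as }(y,-b),\quad\text{and}\quad y\text{ has the same law as }y'.
\end{equation}
Form the SDP of Theorem~\ref{tm:compl}, with the marked variables $\rho_j$. The origin is feasible, and $y=0$ at every feasible point. So $f_{\min}=0$ is attained. It remains to prove $\vartheta=-\delta$.

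\emph{Step 3: the value $\vartheta$.}
Suppose \eqref{laws} holds. For a Borel set $B\subseteq X$, let $\mu(B)$ be the probability that $\rho>0$ and $\xi\in B$. By the first condition, each sign of $b$ accounts for half of $\mu(B)$. Hence $X\setminus\operatorname{dom}T$ is $\mu$-null. The second condition gives
\[
\mu(B)=\tfrac12\mu(T^{-1}B)+\tfrac12\mu(R^{-1}B).
\]
So preimages of null sets under $T$ and $R$ are null. In particular, $R^{-1}T^{-t}(X\setminus\operatorname{dom}T)$ is null for every $t\in\N$. By \eqref{orbit}, $r_0\ge1-\delta$ holds $\mu$-almost everywhere. Thus $f\ge-\delta$ almost surely, and $\vartheta\ge-\delta$.

Conversely, let $\xi_0=(1,1,\ldots,1,1-\delta,1-\delta)$ and $\xi_t=T^t\xi_0$. These points are defined by \eqref{orbit}, and $R\xi_t=\xi_0$ for all $t$. Take $\rho=1$, let $\xi=\xi_t$ with probability $2^{-t-1}$, and let $b=\pm1$ be an independent fair sign. This gives a measure on $Z_1$ that satisfies \eqref{laws}, and under it $f=-\delta$. So $\vartheta=-\delta$.
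\end{proof}

\begin{example}
Let $\mathcal W\subseteq\N$ be recursively enumerable but undecidable. The number $\sum_{N\notin\mathcal W}2^{-N}$ is upper semicomputable and not computable. So there is a single rational SDP for which no algorithm approximates $f_\infty^{spa}$ to arbitrary prescribed accuracy. Each finite $f_k^{spa}$ is algebraic, so this sequence never becomes constant.
\end{example}

\section{Undecidability under the running intersection property}\label{sc:undec}

The proof of Theorem~\ref{tm:gaps} uses cycles in the pattern. We now show that tightness is undecidable for a pattern without cycles. The first lemma will force a certificate to be affine in some of its variables.

\begin{lemma}\label{lm:cauchy}
Let $P_1,P_2,P_3$ be polynomials on $\re^r$ that are nonnegative on $\re^r_+$. Suppose $P_1(b^1)+P_2(b^2)+P_3(b^3)$ is bounded above on the subspace $b^1+b^2+b^3=0$. Then there is $q\in\re_+^r$ with $P_i(b)=q^Tb+P_i(0)$ for $i=1,2,3$.
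\end{lemma}

\begin{proof}
Let $d$ be the largest of the three degrees; we may assume $d\ge1$. Let $\bar P_i$ be the homogeneous part of $P_i$ of degree $d$. These forms are nonnegative on $\re^r_+$, and $\sum_i\bar P_i(b^i)\le0$ on the subspace.

If $d$ is even, then $\bar P_i(b)+\bar P_j(b)=\bar P_i(b)+\bar P_j(-b)\le0$ for $i\ne j$. All three forms then vanish on $\re^r_+$, hence identically, which is impossible. So $d$ is odd, and the sum is zero on the subspace. The points $(b,-b,0)$ and $(b,0,-b)$ show that the three forms coincide. The point $(b,b,-2b)$ gives $2=2^d$. Hence $d=1$, and the claim follows.
\end{proof}

The second lemma encodes Hilbert's tenth problem in linear functional equations. Turning a Diophantine equation into a linear equation for an unknown polynomial, through operators with integer eigenvalues, is a known idea; see \cite{DL} for differential equations and \cite{AP} for difference equations. We need a version with constant coefficients, in which all substitutions are linear and fix a common vector.

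\begin{lemma}\label{lm:system}
Let $\mathcal W\subseteq\N$ be recursively enumerable. There are integer $d$-by-$d$ matrices $T_j$ with $T_je_1=e_1$, and matrices $A_j,B_j$ whose entries are integer affine functions of $N\in\N$, such that the system
\begin{equation}\label{system}
A_j\,q(w)+B_j\,q(T_jw)=0,\qquad j=1,\ldots,J,
\end{equation}
for an unknown vector $q\in\re[w_1,\ldots,w_d]^r$ has the following properties.
\begin{enumerate}[(a)]
\item For every $N$, it has a constant solution $q\ge0$ with $q_1=1$.
\item If $N\in\mathcal W$, it has a solution with SOS entries and $q_1=(w_1+1)^2+2$.
\item If $N\notin\mathcal W$, then $t\mapsto q_1(te_1)$ is constant for every solution whose entries are nonnegative on $\re^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $D$ such that $N\in\mathcal W$ if and only if $D(\alpha)=0$ for some $\alpha=(\alpha_0,\ldots,\alpha_\nu)\in\N^{\nu+1}$ with $\alpha_0=N$. Write $w=(g,\lambda,y,\xi_0,\ldots,\xi_\nu)$. On $\re[g,\lambda,\xi]$, define
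\[
\theta_i\varphi\coloneqq\frac{\xi_i}{\lambda}\big(\varphi-\varphi|_{\xi_i\to\xi_i-\lambda}\big),\qquad
E_\alpha\coloneqq\prod_{i=0}^\nu\prod_{j=0}^{\alpha_i-1}(\xi_i-j\lambda).
\]
The polynomials $g^a\lambda^bE_\alpha$ form a basis of this ring, and $\theta_i$ multiplies $g^a\lambda^bE_\alpha$ by $\alpha_i$. So the equations
\begin{equation}\label{dioph}
\varphi=\varphi|_{y\to0},\qquad\theta_0\varphi=N\varphi,\qquad D(\theta_0,\ldots,\theta_\nu)\varphi=0
\end{equation}
have a nonzero solution $\varphi\in\re[w]$ exactly when $N\in\mathcal W$. Add two unknowns $F,\Phi\in\re[w]$ and the equation
\begin{equation}\label{slack}
\Phi=2F(ge_1)-F\big((g+\lambda)e_1\big)+\varphi|_{\xi_0,\ldots,\xi_\nu\to-\lambda}.
\end{equation}

We bring \eqref{dioph}--\eqref{slack} to the form \eqref{system}. For $\varphi$ free of $y$, the relation $\chi=\theta_i\varphi$ holds if and only if some $\psi\in\re[w]$ satisfies
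\[
\psi|_{y\to2y}=2\psi,\qquad\psi|_{y\to\lambda}=\varphi-\varphi|_{\xi_i\to\xi_i-\lambda},\qquad\chi=\psi|_{y\to\xi_i}.
\]
Indeed, the first equation says that $\psi$ is $y$ times a polynomial free of $y$. Repeating this eliminates all the operators $\theta_i$, using finitely many auxiliary unknowns. Every substitution that occurs is an integer linear map of $w$ fixing $e_1$. Introduce a further unknown for each substituted unknown, so that each equation contains at most one substitution. Finally, write every unknown except $F$ and $\Phi$ as a difference of two new unknowns. Let $q$ list the resulting unknowns, with $q_1=F$.

A solution of \eqref{system} yields a solution of \eqref{dioph}--\eqref{slack}. Conversely, a solution of \eqref{dioph}--\eqref{slack} yields a solution of \eqref{system} in which all entries other than $F,\Phi$ are squares. Constant solutions yield constant solutions.

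For (a), take $\varphi=0$ and $F=\Phi=1$.

For (b), let $D(\alpha)=0$ with $\alpha_0=N$. Substituting $-\lambda$ for all $\xi_i$ turns $E_\alpha$ into a nonzero multiple of $\lambda^{|\alpha|}$. So for a suitable $\varphi=c\lambda^bE_\alpha$, the last term of \eqref{slack} is $2\lambda^{2p}$ with $p\ge1$. Taking $F=(g+1)^2+2$ gives
\[
\Phi=(g+1-\lambda)^2+2(1-\lambda^2+\lambda^{2p}).
\]
This is SOS, because the last summand is a nonnegative univariate polynomial.

For (c), note that $\varphi=0$. Setting $g=0$ in \eqref{slack} gives $0\le F(\lambda e_1)\le2F(0)$ for all real $\lambda$. A bounded polynomial on $\re$ is constant.
\end{proof}

We now define an SDP whose sparse certificates contain solutions of \eqref{system}. Put $T_0=I_d$, $A_0=I_r$, $B_0=-I_r$. The variables are $h,u\in\re$, $w,w'\in\re^d$, $b^i,c^i\in\re^r$ for $i=1,2,3$, and vectors $a_0,\ldots,a_J$, where $a_j$ has one entry for each row of $A_j$. The objective is $f=u$. The first block contains all variables except $u$. Its constraints are
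\begin{equation}\label{center}
b^1+b^2+b^3=\sum_{j=0}^JA_j^Ta_j-he_1,\qquad c^1+c^2+c^3=\sum_{j=0}^JB_j^Ta_j.
\end{equation}
The remaining blocks are:
\begin{equation}\label{leaves}
\begin{array}{l|ll}
\text{variables}&\text{constraints}&\\\hline
(b^i,w)&b^i\ge0&(i=1,2,3)\\
(c^i,w')&c^i\ge0&(i=1,2,3)\\
(a_j,w,w')&w'=T_jw&(j=0,\ldots,J)\\[2pt]
(h,w,u)&\left[\begin{smallmatrix}h&u\\u&w_1\end{smallmatrix}\right]\succeq0,\quad1+u\ge0&
\end{array}
\end{equation}
The pattern does not depend on $N$. It has the RIP, because every shared variable belongs to the first block.

\begin{theorem}\label{tm:undec}
Let $\mathcal W\subseteq\N$ be recursively enumerable. The SDP \eqref{center}--\eqref{leaves} with parameter $N$ has the following properties.
\begin{enumerate}[(i)]
\item The origin is a minimizer and $f_{\min}=0$. The dense SOS relaxation of order two is tight.
\item If $N\in\mathcal W$, then $f_k^{spa}=0$ for all large $k$.
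\item If $N\notin\mathcal W$, then $f_k^{spa}=-1$ for all $k\ge1$.
\end{enumerate}
If $\mathcal W$ is undecidable, then tightness is undecidable in this family, and no computable function of $N$ bounds the least tight order of the tight instances.
\end{theorem}

\begin{proof}
Let $q$ solve \eqref{system}; the equation for $j=0$ holds trivially. Modulo the ideal generated by \eqref{center},
\[
-h\,q_1(w)\equiv\sum_{i=1}^3q(w)^Tb^i+\sum_{i=1}^3q(w')^Tc^i-\sum_{j=0}^Ja_j^T\big(A_jq(w)+B_jq(w')\big).
\]
The $j$th term of the last sum vanishes when $w'=T_jw$. So it lies in the ideal generated by $w'-T_jw$ in $\re[a_j,w,w']$. Consequently,
\begin{equation}\label{hq}
-h\,q_1(w)\in\Q\quad\text{for every solution $q$ with SOS entries.}
\end{equation}

(i) For the constant solution in Lemma~\ref{lm:system}(a), all multipliers above are constants. So $-h\in\cone[G]$. The matrix inequality then forces $h=u=0$ on $K$, and the origin is feasible. In the dense relaxation we may multiply $-h$ by $(w_1+1)^2/4$. Tightness at order two follows as in Example~\ref{ex:first}.

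(ii) Take the solution in Lemma~\ref{lm:system}(b). By \eqref{basic}, the polynomial $\frac14hq_1-u^2$ lies in the quadratic module of the last block. With \eqref{hq}, this gives $-u^2\in\Q_k$ for some $k$. As in Example~\ref{ex:first}, $u\in\Q_k^+$.

(iii) The constraint $1+u\ge0$ gives $f_k^{spa}\ge-1$. Suppose $u-\gamma$ is a sum of polynomials, one for each block, each nonnegative on its local feasible set. Only the last block contains $u$. So, in the order of \eqref{leaves}, the summands after the first can be written as
\[
P_i(b^i,w),\qquad P_i'(c^i,w'),\qquad R_j(a_j,w,w'),\qquad u+p(h,w).
\]
At every point that satisfies \eqref{center},
\begin{equation}\label{master}
\sum_iP_i(b^i,w)+\sum_iP'_i(c^i,w')+\sum_jR_j(a_j,w,w')+p(h,w)\le-\gamma.
\end{equation}

Fix $w$, and set $w'$, $h$, and all $a_j$ and $c^i$ to zero. Then \eqref{master} shows that $\sum_iP_i(b^i,w)$ is bounded above on $b^1+b^2+b^3=0$. By Lemma~\ref{lm:cauchy},
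\[
P_i(b,w)=q(w)^Tb+P_i(0,w),
\]
where $q(w)=\nabla_bP_1(0,w)$ is a polynomial vector that is nonnegative on $\re^d$. In the same way, $P'_i(c,w')=q'(w')^Tc+P_i'(0,w')$. Insert these expressions and \eqref{center} into \eqref{master}, and drop the nonnegative terms $P_i(0,w)$ and $P_i'(0,w')$. For all values of $a_j,w,w',h$, we obtain
\begin{equation}\label{master2}
\sum_{j=0}^J\Big[a_j^T\big(A_jq(w)+B_jq'(w')\big)+R_j(a_j,w,w')\Big]+p(h,w)-h\,q_1(w)\le-\gamma.
\end{equation}

Now fix $j$ and $w$. Put $w'=T_jw$, $h=0$, and $a_l=0$ for $l\ne j$. Then $R_j\ge0$ for every $a_j$, and the terms outside the $j$th bracket do not depend on $a_j$. The linear function of $a_j$ in \eqref{master2} is therefore bounded above. Hence
\[
A_jq(w)+B_jq'(T_jw)=0 .
\]
The case $j=0$ gives $q'=q$, and the other cases say that $q$ solves \eqref{system}. By Lemma~\ref{lm:system}(c), $q_1(te_1)$ equals a constant $\kappa$.

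Finally, for $t>0$, put all $a_j=0$, $w=w'=te_1$ and $h=1/t$. Since $T_je_1=e_1$, every $R_j$ is nonnegative there. The point $(h,w,u)=(1/t,te_1,-1)$ satisfies the constraints of the last block, so $p(1/t,te_1)\ge1$. Thus \eqref{master2} gives $1-\kappa/t\le-\gamma$. Letting $t\to\infty$, we get $\gamma\le-1$.

By (ii) and (iii), deciding tightness would decide $\mathcal W$. For given $N$ and $k$, the equation $f_k^{spa}=0$ is decidable by Tarski's theorem. So a computable bound on the least tight order would decide $\mathcal W$ as well.
\end{proof}

\begin{remark}
The proof of (iii) uses only the nonnegativity of each summand on its local feasible set. So (ii) and (iii) remain valid for any stronger system of local certificates, for example one that uses products of constraints or principal minors.
\end{remark}

\begin{remark}
It does not matter that most blocks in \eqref{leaves} are contained in the first one. Give each block in \eqref{leaves} a private copy of its variables. Impose its constraints on the copy, and add equations identifying the copy with the original. Then no block contains another. Old certificates remain valid modulo these equations, and new certificates restrict to old ones. So the theorem holds for this pattern too.
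\end{remark}

\section{Conclusions}

We have examined the sparse matrix SOS hierarchy for SOS-convex problems without Slater's condition. Under the growth condition \eqref{growth}, the hierarchy reaches the value $\bar f$ at a finite order (Theorem~\ref{tm:limit}). One extra common variable always makes it tight (Corollary~\ref{cr:extra}). Without such control, the limiting gap of a rational SDP can be any nonnegative upper semicomputable number (Theorem~\ref{tm:gaps}). Under the RIP, tightness is still undecidable (Theorem~\ref{tm:undec}). In particular, no algorithm can test whether the necessary and sufficient condition of \cite[Theorem~3.4]{NQTZ} holds at some order, even for affine data.

We do not know whether transcendental gaps occur under the RIP, or whether tightness is decidable for SDPs whose blocks form a chain.

\begin{thebibliography}{99}

\bibitem{AP} S.~A. Abramov and M.~Petkov\v{s}ek, On polynomial solutions of linear partial differential and ($q$-)difference equations, in \emph{Computer Algebra in Scientific Computing (CASC 2012)}, Springer, 2012.

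\bibitem{BK} E.~G. Belousov and D.~Klatte, A Frank--Wolfe type theorem for convex polynomial programs, \emph{Comput. Optim. Appl.} 22 (2002).

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981).

\bibitem{DL} J.~Denef and L.~Lipshitz, Power series solutions of algebraic differential equations, \emph{Math. Ann.} 267 (1984).

\bibitem{GN} J.~Gouveia and T.~Netzer, Positive polynomials and projections of spectrahedra, \emph{SIAM J. Optim.} 21 (2011).

\bibitem{HN} J.~W. Helton and J.~Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010).

\bibitem{KS} I.~Klep and M.~Schweighofer, An exact duality theory for semidefinite programming based on sums of squares, \emph{Math. Oper. Res.} 38 (2013). Numbering as in arXiv:1207.1691.

\bibitem{KCG} P.~Koiran, M.~Cosnard and M.~Garzon, Computability with low-dimensional dynamical systems, \emph{Theoret. Comput. Sci.} 132 (1994).

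\bibitem{KM} M.~Kojima and M.~Muramatsu, A note on sparse SOS and SDP relaxations for polynomial optimization problems over symmetric cones, \emph{Comput. Optim. Appl.} 42 (2009).

\bibitem{Las06} J.~B. Lasserre, Convergent SDP-relaxations in polynomial optimization with sparsity, \emph{SIAM J. Optim.} 17 (2006).

\bibitem{Las09} J.~B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, \emph{SIAM J. Optim.} 19 (2009).

\bibitem{Mat} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{Min} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{ND} J.~Nie and J.~Demmel, Sparse SOS relaxations for minimizing functions that are summations of small polynomials, \emph{SIAM J. Optim.} 19 (2008).

\bibitem{NQTZ2} J.~Nie, Z.~Qu, X.~Tang and L.~Zhang, A characterization for tightness of the sparse Moment-SOS hierarchy, arXiv:2406.06882, 2024.

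\bibitem{NQTZ} J.~Nie, Z.~Qu, X.~Tang and L.~Zhang, Sparse polynomial optimization with matrix constraints, arXiv preprint, November 2024.

\bibitem{Pat} G.~Pataki, On positive duality gaps in semidefinite programming, arXiv:1812.11796.

\bibitem{Put} M.~Putinar, Positive polynomials on compact semi-algebraic sets, \emph{Indiana Univ. Math. J.} 42 (1993).

\bibitem{Ram} M.~V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, \emph{Math. Program.} 77 (1997).

\bibitem{Roc} R.~T. Rockafellar, Ordinary convex programs without a duality gap, \emph{J. Optim. Theory Appl.} 7 (1971).

\bibitem{Sio} M.~Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).

\bibitem{Stu} J.~F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000).

\bibitem{Var} L.~F. Vargas, On the hardness of deciding the finite convergence of Lasserre hierarchies, arXiv:2401.12613, 2024.

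\end{thebibliography}

\end{document}
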